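# First-order asymptotics of kernel intensity estimators for a Poisson process on a Riemannian manifold: a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper gives a short proof of the main asymptotic result of Ward, Battey & Cohen (2023) on edge-corrected Gaussian kernel estimators for a Poisson process on a Riemannian manifold. The geometry enters only through the volumes of small balls, and the randomness through one inequality. We keep the original bandwidth conditions and assume that the relative intensity is continuous at the point of estimation. At interior points of any bounded window, both the globally and the locally corrected estimators are asymptotically unbiased with vanishing variance. At edge points of convex or smoothly bounded windows, both variances still vanish and the global estimator remains asymptotically unbiased. The remaining assertion of the original statement, asymptotic unbiasedness of the local estimator at the edge, is false: at a smooth edge point its mean tends to $\log 2$ times the target.

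*Some key words*: Convex window; Edge and shape correction; Kernel estimation; Poisson process; Small-ball volume.

## 1. INTRODUCTION

Point patterns recorded on curved surfaces, such as cell membranes or hilly terrain, call for smoothing in the geodesic distance. A kernel built from that distance need not have unit mass, because of curvature and because part of it may fall outside the observation window. It can be renormalized at the point of estimation, giving the global correction (Diggle, 1985), or at each event, giving the local correction (van Lieshout, 2012).

Ward et al. (2023) introduced both estimators on Riemannian manifolds. Their main result, Proposition 3, asserts asymptotic unbiasedness and vanishing variance for Poisson processes. The proof finds the limit of the correction on the tangent space, using Gauss's lemma and the volume density function. It then imports exact moment formulae due to Cucala and makes two further tangent-space calculations, one for each moment. We know of no other proof for these estimators.

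The present paper replaces those calculations by three observations. The global weights form a probability density, so their mass is known exactly. The local weights differ from them by a ratio of two corrections, and each correction is an average of volumes of balls. Finally, the variance is controlled by the mean and the largest weight. The resulting argument needs neither the moment formulae nor the limiting value of any kernel integral. It also shows that one clause of the original statement must be withdrawn; see Section 4.

Related results for independent observations on manifolds were obtained by Pelletier (2005), using the volume density function, and by Berry & Sauer (2017), using expansions near the boundary. Van Lieshout (2019) treated Euclidean point processes with compactly supported kernels at interior points. The closest work on edge behaviour is that of Takazawa & Sei (2025), who showed that normalizing a Gaussian kernel at each observation causes asymptotic bias where three or more half-lines meet. Our constant $\log 2$ is the integral in their Example 4, evaluated for a single half-line.

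The individual devices used below are classical. Splitting a kernel average into near and far parts is as in Parzen (1962), and writing a radial kernel as a mixture of balls is familiar from kernel regression (e.g. Greblicki et al., 1984). Conditioning on the number of events underlies Cucala's formulae, and the bound $1/n\le 2/(n+1)$ is used by Ward et al. (2023). Convex windows are handled by the contraction argument familiar from Bishop–Gromov volume comparison.

## 2. PRELIMINARIES

Let $(\mathcal M,g)$ be a connected $d$-dimensional Riemannian manifold that is either compact, with or without boundary, or complete and boundary-free. Write $d_g$ for the geodesic distance, $B(y,t)$ for the closed ball of radius $t$ about $y$, and $dy$ for $d\mathrm{vol}(y)$. The window $W$ is a bounded Borel set of positive volume. Its closure is therefore compact and its volume finite.

A point $x\in W$ is an *interior point* if it has a neighbourhood contained in $W\setminus\partial\mathcal M$, and an *edge point* otherwise. An edge point is *smooth* if, in some chart, $W$ coincides near $x$ with a closed half-space. The window is *convex* if it is compact and any two of its points are joined by a minimizing geodesic lying in $W$; a geodesic here is a solution of the geodesic equation. When $W=\mathcal M$, every point is an interior point or a smooth edge point.

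Let $X$ be a Poisson process with intensity $\mu\rho_1$ on $W$. The relative intensity $\rho_1$ is a fixed probability density on $W$, and $\mu=\mu(W)$ is the expected number of events. We use the standard description of such a process (Kingman, 1993, Ch. 2): the number $N$ of events in $W$ is Poisson with mean $\mu$, and given $N$ the events are independent with density $\rho_1$.

## 3. INTENSITY ESTIMATION ON $\mathcal M$

Fix $x\in W$ and let $k(s)=(2\pi)^{-d/2}\exp(-s^2/2)$. For a bandwidth $h>0$, define the correction and the two weight functions by

$$
c_h(y)=\frac1{h^d}\int_W k\Big\{\frac{d_g(y,z)}h\Big\}\,dz,\qquad
w_h^{\rm glo}(y)=\frac{k\{d_g(x,y)/h\}}{h^d c_h(x)},\qquad
w_h^{\rm loc}(y)=\frac{k\{d_g(x,y)/h\}}{h^d c_h(y)}.
$$

The standardized estimators of Ward et al. (2023, equation (8)) are

$$
\hat\rho^\bullet_{h,1}(x)=\frac1N\sum_{y\in X\cap W}w_h^\bullet(y),\qquad \bullet\in\{\mathrm{glo},\mathrm{loc}\},
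$$

with the value zero when $N=0$. The only probabilistic fact needed is the following.

**PROPOSITION 1.** *Let $w\ge0$ be measurable on $W$ with finite essential supremum $\|w\|_\infty$, and put $m=\int_W w\rho_1$. Let $T$ be the average of $w$ over the events in $W$, with $T=0$ if there are none. Then*

$$
E\{(T-m)^2\}\le 2m\|w\|_\infty/\mu. \tag{1}
$$

*Proof.* Put $s=\int_W w^2\rho_1$, so that $m^2\le s\le m\|w\|_\infty$. Given $N=n$, the mean of $(T-m)^2$ is $(s-m^2)/n$ if $n\ge1$ and $m^2$ if $n=0$. In both cases it is at most $2s/(n+1)$. The result follows because $E\{1/(N+1)\}=(1-e^{-\mu})/\mu\le1/\mu$. □

The left side of (1) equals $\mathrm{Var}(T)+\{E(T)-m\}^2$, so this inequality deals with both moments at once. It leads to the main result.

**PROPOSITION 2.** *Let $\rho_1$ be continuous at $x\in W$. Suppose that $x$ is an interior point, or that $x$ is a smooth edge point, or that $W$ is convex. As $h\to0$ and $\mu h^d\to\infty$:*

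(i) $\mathrm{Var}\{\hat\rho^\bullet_{h,1}(x)\}=O\{(\mu h^d)^{-1}\}\to0$ *for* $\bullet\in\{\mathrm{glo},\mathrm{loc}\}$;

(ii) $E\{\hat\rho^{\rm glo}_{h,1}(x)\}\to\rho_1(x)$;

(iii) $E\{\hat\rho^{\rm loc}_{h,1}(x)\}\to\rho_1(x)$, *provided that $x$ is an interior point.*

The proof is in Sections S1 and S2 of the Supplementary Material below. The limiting regime is that of Ward et al. (2023), who work with a smooth $\rho_1$ and a convex compact window or the whole manifold. In that setting Proposition 2 contains every assertion of their Proposition 3 except the local mean at edge points. In particular, it gives the whole statement at every point when $W=\mathcal M$ is compact and boundary-free.

## 4. BEHAVIOUR AT THE EDGE OF THE WINDOW

Neither the proviso in (iii) nor the regularity required at edge points can be dropped.

**PROPOSITION 3.** (a) *If $x$ is a smooth edge point and $\rho_1$ is continuous at $x$, then $E\{\hat\rho^{\rm loc}_{h,1}(x)\}\to\rho_1(x)\log2$ as $h\to0$ and $\mu h^d\to\infty$.*

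(b) *Let $W=\{(y_1,y_2):0\le y_1\le1,\ 0\le y_2\le y_1^2\}$, in the plane or a large flat torus, with $\rho_1=3$ and $x=(0,0)$. If $h\to0$ and $\mu=h^{-5/2}$, then $\mu h^2\to\infty$ but $\mathrm{Var}\{\hat\rho^{\rm glo}_{h,1}(x)\}\to\infty$.*

By (a), a homogeneous process observed on a spherical cap smaller than a hemisphere is a counterexample to the original statement at every point of the rim. The original proof applies a pointwise limit for $c_h(y)$ uniformly in $y$, which is not valid near an edge. Proposition 3 is proved in Section S3 and plays no part in the proof of Proposition 2.

## 5. DISCUSSION AND OPEN PROBLEMS

In the proof of Proposition 2, the manifold structure is used only in Lemma S1. The variance and the global mean require that small balls near $x$ meet $W$ in a volume comparable to the $d$th power of their radius. For the local mean we use in addition that the ratio of these two quantities converges.

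The argument is first-order and gives no rate for the bias. At non-smooth edge points of a convex window it bounds the local mean without identifying its limit. For processes other than Poisson the deterministic steps are unchanged, and the open question is what should replace (1).

## SUPPLEMENTARY MATERIAL: PROOFS

### S1. *Preliminary lemmata*

Put $V(y,t)=\mathrm{vol}\{W\cap B(y,t)\}$. Let $\ell$ and $L$ be the lower and upper limits of $V(y,t)/t^d$ as $(y,t)\to(x,0)$ with $y\in W$ and $t>0$.

**LEMMA S1.** *In each of the three cases of Proposition 2, $0<\ell\le L<\infty$. At an interior point, $\ell=L$.*

*Proof.* Take a chart with $x=0$ and $g_{ij}(0)=\delta_{ij}$. A linear change of coordinates achieves this and preserves half-spaces. For any $\lambda>1$, continuity of $g$ gives a coordinate ball about $x$, or a half-ball if $x\in\partial\mathcal M$, in which Riemannian and Euclidean lengths agree up to a factor $\lambda$. For $y$ and $z$ close enough to $x$, any path between them that leaves this set is longer than the straight segment. Hence

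$$
d_g(y,z)/\|y-z\|\to1,\qquad \det\{g_{ij}(y)\}\to1\qquad(y,z\to x;\ y\ne z). \tag{S1}
$$

Using Euclidean balls and Lebesgue measure therefore changes $V(y,t)/t^d$ by $o(1)$. The Euclidean ratio is at most the volume $\omega$ of the unit ball, so $L\le\omega$. For $(y,t)$ near $(x,0)$, this ratio equals $\omega$ if $x$ is an interior point and is at least $\omega/2$ if $x$ is a smooth edge point.

It remains to prove that $\ell>0$ when $W$ is convex. Let $D$ be its diameter, and for $y\in W$ put

$$
S_y=\{v\in T_y\mathcal M:\ \|v\|\le D,\ \exp_y(sv)\in W\text{ for all }0\le s\le1\}.
$$

If $\mathcal M$ has a boundary, the exponential map is taken in its double, with $g$ extended smoothly. By compactness there are $J<\infty$ and $t_0\in(0,D]$ such that, for every $y\in W$, the map $\exp_y$ has absolute Jacobian at most $J$ on $\|v\|\le D$, and is injective with Jacobian at least $1/2$ on $\|v\|\le t_0$.

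Convexity gives $\exp_y(S_y)=W$, so $S_y$ has Lebesgue measure at least $\mathrm{vol}(W)/J$. For $t\le t_0$, the contracted set $(t/D)S_y$ is mapped injectively into $W\cap B(y,t)$. Thus $V(y,t)\ge(t/D)^d\,\mathrm{vol}(W)/(2J)$. □

**LEMMA S2.** *Suppose that $0<\ell\le L<\infty$, and put $\gamma=\int_0^\infty s^{d+1}k(s)\,ds$.*

(a) *The lower and upper limits of $c_h(y)$, as $(y,h)\to(x,0)$ with $y\in W$, lie in $[\gamma\ell,\gamma L]$.*

(b) *For each $r>0$, the essential suprema of $w_h^{\rm glo}$ and $w_h^{\rm loc}$ over $W\setminus B(x,r)$ tend to zero as $h\to0$.*

*Proof.* (a) Since $k(u)=\int_u^\infty s\,k(s)\,ds$, Fubini's theorem gives

$$
c_h(y)=\int_0^\infty\frac{V(y,hs)}{(hs)^d}\,s^{d+1}k(s)\,ds.
$$

For $y$ near $x$, the ratio $V(y,t)/t^d$ is bounded uniformly over $t>0$: for small $t$ because $L<\infty$, and for other $t$ because $V\le\mathrm{vol}(W)$. Fatou's lemma and its reverse form give the claim.

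(b) Partition $W$ into finitely many Borel pieces of diameter at most $r/2$. Every $z$ in a piece of positive volume has $V(z,r/2)$ at least that volume, and $V(x,r/2)>0$ because $\ell>0$. So there is $a>0$ with $V(z,r/2)\ge a$ for $z=x$ and for almost every $z\in W$. For such $z$, integrating only over $W\cap B(z,r/2)$ shows that $h^dc_h(z)\ge a\,k\{r/(2h)\}$. Almost everywhere on $W\setminus B(x,r)$, both weights are therefore at most

$$
\frac{k(r/h)}{a\,k\{r/(2h)\}}=\frac1a\exp\Big(-\frac{3r^2}{8h^2}\Big)\to0.\qquad\square
$$

### S2. *Proof of Proposition 2*

By Lemma S1, the hypothesis of Lemma S2 holds. Put $m_h=\int_W w_h^\bullet\rho_1$ and write $w_h^\bullet=q_hw_h^{\rm glo}$, where $q_h(y)=1$ for the global correction and $q_h(y)=c_h(x)/c_h(y)$ for the local one. By definition, $\int_W w_h^{\rm glo}=1$. For every fixed $r>0$, Lemma S2(b) therefore gives

$$
m_h=\int_{W\cap B(x,r)}q_h\rho_1\,w_h^{\rm glo}+o(1),\qquad \int_{W\cap B(x,r)}w_h^{\rm glo}=1-o(1).
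$$

Thus $m_h$ is asymptotically a weighted average of $q_h\rho_1$ over an arbitrarily small neighbourhood of $x$. Its lower and upper limits lie between those of $q_h(y)\rho_1(y)$ as $(y,h)\to(x,0)$.

For the global correction, continuity of $\rho_1$ at $x$ gives $m_h\to\rho_1(x)$. For the local correction, Lemma S2(a) places both limits between $\rho_1(x)\ell/L$ and $\rho_1(x)L/\ell$. Hence $m_h$ is bounded for small $h$ in all cases, and tends to $\rho_1(x)$ at an interior point, where $\ell=L$.

By Lemma S2(a), there is $r>0$ such that $c_h\ge\gamma\ell/2$ on $W\cap B(x,r)$ for all small $h$. On that set $w_h^\bullet\le2k(0)/(\gamma\ell h^d)$, and on the rest of $W$ Lemma S2(b) applies. So $\|w_h^\bullet\|_\infty=O(h^{-d})$, and Proposition 1 yields

$$
\mathrm{Var}\{\hat\rho^\bullet_{h,1}(x)\}+\big[E\{\hat\rho^\bullet_{h,1}(x)\}-m_h\big]^2=O\{(\mu h^d)^{-1}\}. \tag{S2}
$$

Together with the limits of $m_h$, this proves (i)–(iii). □

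### S3. *Proof of Proposition 3*

(a) By (S2), it suffices to find the limit of $m_h$. Use the chart of Lemma S1, rotated so that $W$ agrees near $x=0$ with $H=\{y:y_1\ge0\}$. Choose a coordinate half-ball $U\subset H$ about $x$ on which $d_g(y,z)\ge\|y-z\|/2$, the functions $\rho_1$ and $\det(g_{ij})$ are bounded, and $c_h\ge\gamma\ell/2$ for small $h$.

Fix $u\in H$. The set $W\setminus U$ stays a positive distance from $hu$ as $h\to0$, so it contributes $o(1)$ to $c_h(hu)$. Substitute $z=hv$ in the integral over $U$. By (S1) and dominated convergence,

$$
c_h(hu)\to\int_Hk(\|u-v\|)\,dv=\Phi(u_1),
$$

where $\Phi$ is the standard normal distribution function. By Lemma S2(b), $W\setminus U$ also contributes $o(1)$ to $m_h$. Substituting $y=hu$ on $U$ gives an integrand dominated by a constant multiple of $k(\|u\|/2)$. Therefore

$$
m_h\to\rho_1(x)\int_H\frac{k(\|u\|)}{\Phi(u_1)}\,du=\rho_1(x)\int_0^\infty\frac{\Phi'(t)}{\Phi(t)}\,dt=\rho_1(x)\log2.
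$$

(b) Put $I(h)=\int_Wk(\|y\|/h)\,dy$. The substitution $y=(hu_1,h^2u_2)$ and dominated convergence give $I(h)/h^3\to\int_0^\infty t^2k(t)\,dt>0$. For the global weights, $m_h=3$ and

$$
s_h=\int_W(w_h^{\rm glo})^2\rho_1=3k(0)\,I(h/\sqrt2)/I(h)^2,
$$

which is of exact order $h^{-3}$. The variance is at least the expected conditional variance given $N$, so

$$
\mathrm{Var}\{\hat\rho^{\rm glo}_{h,1}(x)\}\ge\frac{s_h-9}{2\mu}\,\mathrm{pr}(1\le N\le2\mu).
$$

The probability tends to one by Chebyshev's inequality. With $\mu=h^{-5/2}$, the right side is of exact order $h^{-1/2}$ and diverges. □
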